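# List-Decodability Implies Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private estimation when only a $w$ fraction of the data is genuine and the rest is adversarial, so that the learner has to return a list of answers. We give a black-box reduction from private to non-private list decoding. It essentially preserves the list size and roughly doubles the error. For lists of size $O(1/w)$ in an unbounded $d$-dimensional space, it applies as soon as there are $\tilde O((d+\log(1/\delta))/(w\varepsilon))$ samples, which is optimal up to logarithmic factors.

We obtain private list decoders for heavy-tailed means, linear regression, Gaussians with arbitrary parameters, and all density classes whose subgraphs and Scheffé sets have finite VC dimension. The earlier private list decoders of Aden-Ali, Ashtiani and Liaw (2021) handle axis-aligned Gaussians.

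## 1 Introduction

Robust estimation usually assumes that most of the data is genuine. When outliers form the majority, no single answer can be accurate, because the adversary can plant several groups that look exactly like the inliers. *List-decodable learning* (Balcan et al., 2008; Charikar et al., 2017) therefore asks for a short list that contains an accurate answer. The model also describes the search for a small, well-behaved subpopulation in a population about which nothing else is known.

**Definition 1.1 (List decoder).** Let $\mathcal F$ be a class of distributions, each with a parameter $\theta(f)$ in a metric space $(\Theta,\mathrm{dist})$. An algorithm $\mathcal A$ that outputs at most $L$ points of $\Theta$ is an *$(m,n,L,r,\beta)$-list decoder* if, for every $f\in\mathcal F$, an i.i.d. sample $I$ of size $m$ from $f$ has the following property with probability at least $1-\beta$:

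> For every data set $D\supseteq I$ of size $n$, $\ \Pr_{\mathcal A}[\mathrm{dist}(\theta(f),\mathcal A(D))\le r]\ge1-\beta$.

We write $w=m/n$ for the fraction of inliers. The outliers may depend on the inliers. Lists of size about $1/w$ are necessary in general, and size $O(1/w)$ suffices for the standard problems.

Members of a small subpopulation are especially exposed when its statistics are published, so it is natural to require differential privacy (Dwork et al., 2006). When outliers are a minority, robust estimators can be made private in a black-box way, often with optimal sample complexity (Hopkins et al., 2023; Asi et al., 2023). To our knowledge, no such theorem is known for list decoding.

### 1.1 Private list decoding

Aden-Ali, Ashtiani and Liaw (2021) introduced private list decoding as a route to privately learning mixtures. They solved it for univariate and axis-aligned Gaussians with private histograms, using a number of samples quadratic in $1/w$. Their method works one coordinate at a time and does not handle arbitrary covariances.

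Later work on Gaussian mixtures did not need a private list decoder. Afzali et al. (2024, 2025) compute non-private lists on subsamples and privately select a *single* mixture from them. A private list decoder cannot tell which plausible answer is correct, so it must release all of them.

There are two natural ways to attempt this.

The first is to treat the list as one point in $Ld$ dimensions and apply a robust-to-private reduction. The result is a list that the decoder could have produced after about $Ld/\varepsilon$ changes to the data. Since $wn$ changes can erase the inliers, this argument needs $n\gtrsim d/(w^2\varepsilon)$. It also needs a bounded domain. The unbounded versions of these reductions rely on the estimate being stable, whereas the spurious entries of a list can be anywhere.

The second is to release one entry at a time. Advanced composition then leads to a dependence of $w^{-3/2}$. Ashtiani et al. (2024), whose work is technically the closest to ours, locate the components of an uncorrupted mixture of $k$ Gaussians in this way, and their privacy cost has terms of order $k^{3/2}$.

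In both approaches, the number of inliers needed for privacy grows polynomially with the length of the list. We ask whether this is necessary.

> Can every list decoder be made private, even over an unbounded parameter space, with about as many inliers as privacy would require if there were no outliers?

### 1.2 Our contributions

We answer this question positively for every parameter space that has a locally small cover.

**Theorem 1.2 (List-decodability implies privacy).** Let $\mathcal C$ be a countable $\gamma$-cover of $\Theta$. Suppose $\mathcal F$ has an $(m,2n,L_0,r,\beta)$-list decoder, and let $L=\lfloor L_0/(1-\beta)\rfloor$. Then $\mathcal F$ has an $(m,n,L,2r+3\gamma,\beta)$-list decoder that is

1. $\varepsilon$-DP, if $\mathcal C$ is finite and $n\ge\frac{CL}{\varepsilon}\log\frac{L|\mathcal C|}{\beta}$;
2. $(\varepsilon,\delta)$-DP, if every ball of radius $12(r+\gamma)\log_2(2L)$ contains at most $\Delta$ points of $\mathcal C$ and
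$$n\ge\frac{CL}{\varepsilon}\Big(\log\Delta+\log\frac L\beta\cdot\log\frac{L}{\beta\delta}\Big).\tag{1}$$

Here $C$ is an absolute constant.

Note that $L=L_0$ when $\beta<1/(L_0+1)$. In a $d$-dimensional normed space, $\gamma=r/3$ gives error $3r$ and $\log\Delta=O(d\log\log(4L))$. For $L=O(1/w)$, condition (1) then asks for $\tilde O((d+\log(1/\delta))/\varepsilon)$ inliers, so the outliers enter only through logarithms. Section 6 shows that both terms are necessary.

The proof has two main ideas. First, a list decoder is fragile under deletions but very robust under insertions: adding $n$ points only halves $w$. We score an entire list by the number of insertions needed to certify all of its entries, and we sample with a bias toward long lists. A budget of $n$ insertions pays for all $Ld$ dimensions. A correct entry is rarely missing, because adding it requires no insertions and increases the weight of the list.

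Second, in an unbounded space we sample only short hash values of the entries. A convexity argument shows that the entries behind these values are, with high probability, *identical* on neighbouring data sets. They can then all be released with no composition.

The same machinery gives the following decoders. None of them needs a bound on the parameters.

**Theorem 1.3 (informal version of Theorem 4.2 and Corollary 4.4).** There are $(\varepsilon,\delta)$-DP list decoders with lists of size $O(1/w)$ and the following guarantees.

| Problem | Error | Samples $n$, up to logarithms |
|---|---|---|
| Mean, covariance $\preceq I$ | $O(1/\sqrt w)$ | $\frac{d+\log(1/\delta)}{w\varepsilon}$ |
| Mean of $\mathcal N(\mu,I)$ | $O(\sqrt{\log(2/w)})$ | $\frac d{w^2}+\frac{d+\log(1/\delta)}{w\varepsilon}$ |
| Gaussian linear regression | $O(1/w)$ | $\frac d{w^2}+\frac{d+\log(1/\delta)}{w\varepsilon}$ |
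| Arbitrary $\mathcal N(\mu,\Sigma)$ | $d_{\rm TV}\le1-\Omega(w)$ | $\frac{d^2}{w^2}+\frac{d^2+\log(1/\delta)}{w\varepsilon}$ |

The errors in the first two rows are optimal even without privacy (Diakonikolas et al., 2018). With a longer list and no further samples, the last decoder reaches any total variation error $\alpha$. This solves the problem of Aden-Ali, Ashtiani and Liaw (2021) for arbitrary covariances. The terms in $1/w^2$ come from the non-private analysis, and we do not claim that they are optimal.

Some classes, including Gaussian mixtures, have no locally small cover. For these, a bound on the VC dimension is enough, although our dependence on $w$ is then weaker.

**Theorem 1.4 (informal version of Theorem 5.1).** A class of densities whose subgraphs and Scheffé sets have VC dimension at most $h$ can be privately list-decoded to total variation error $\alpha$ from $\tilde O\big(h\log(1/\delta)/(w^2\alpha^2\varepsilon)\big)$ samples.

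All our results concern sample complexity. The algorithms are not computationally efficient.

### 1.3 Paper organization

Section 2 fixes notation. Section 3 proves the reduction. Section 4 treats means, regression and Gaussians, and Section 5 treats classes of finite VC dimension. Section 6 contains the lower bounds, and Section 7 discusses further related work.

## 2 Preliminaries

Data sets are finite multisets, and $D\uplus E$ is their sum. Throughout, $\varepsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/4]$. The letters $C$ and $C'$ denote sufficiently large absolute constants. The notation $\tilde O$ hides factors polylogarithmic in the dimension, $1/w$, $1/\alpha$ and $1/\beta$. It hides nothing that depends on $\varepsilon$ or $\delta$. We adopt the usual measurability conventions for VC classes.

A set $\mathcal C\subseteq\Theta$ is a *$\gamma$-cover* if every point of $\Theta$ is within $\gamma$ of some point of $\mathcal C$. A *$\gamma$-net* is a maximal set whose pairwise distances exceed $\gamma$. Every $\gamma$-net is a $\gamma$-cover. In a graph, a set $S$ *dominates* a set $T$ if every vertex of $T$ lies in $S$ or has a neighbour in $S$.

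The *overlap* of two densities is $\mathrm{ov}(f,g)=\int\min(f,g)=1-d_{\rm TV}(f,g)$. The *Scheffé sets* of $\mathcal F$ are the sets $\{f>g\}$ and $\{f\le g\}$ for $f,g\in\mathcal F$.

**Definition 2.1 ($\xi$-approximation).** A multiset $T$ with empirical distribution $\hat T$ is a $\xi$-approximation of a distribution $p$ on a family of sets if every set $A$ in the family satisfies $\hat T(A)\le2p(A)+\xi$ and $p(A)\le2\hat T(A)+\xi$.

**Theorem 2.2 (Li et al., 2001).** For a family of VC dimension $h$ and $\xi\le1/4$, an i.i.d. sample from $p$ of size at least $\frac C\xi\big(h\log\frac1\xi+\log\frac1\beta\big)$ is a $\xi$-approximation of $p$ with probability at least $1-\beta$.

### 2.1 Differential privacy

Two data sets of size $n$ are *neighbours* if they differ by the replacement of one point. A real function has *sensitivity one* if it changes by at most one between neighbours.

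**Definition 2.3 (Differential privacy).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbours $D,D'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

We use three standard facts (see Dwork and Roth, 2014). Privacy is preserved by post-processing. Privacy parameters add under adaptive composition. If $D$ and $D'$ differ in $m$ points, then
$$\Pr[\mathcal M(D)\in E]\le e^{\varepsilon m}\big(\Pr[\mathcal M(D')\in E]+\delta/\varepsilon\big).\tag{2}$$

**Lemma 2.4 (Exponential mechanism; McSherry and Talwar, 2007).** Let $z$ range over a finite set with weights $\lambda_z>0$, where neither the set nor the weights depend on the data. If $u_D(z)$ has sensitivity one for each $z$, then sampling $z$ with probability proportional to $\lambda_ze^{\varepsilon u_D(z)/2}$ is $\varepsilon$-DP.

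## 3 From list-decodability to privacy

In this section we prove Theorem 1.2. We derive it from a statement about graphs that holds for every input data set.

**Definition 3.1 (Certificate).** A certificate over a set $\mathcal C$ assigns a subset $V(D)\subseteq\mathcal C$ to every data set $D$ of size at most $2n$, such that $D\subseteq D'$ implies $V(D)\subseteq V(D')$. Given a graph on $\mathcal C$ and an integer $L\ge1$, the certificate has *width $L$* if no $V(D)$ contains an independent set of size $L+1$.

One should think of $V(D)$ as the candidates for which $D$ contains a convincing group of inliers. Edges join candidates that are close to each other.

**Theorem 3.2 (Private domination).** Let $G$ be a graph on a countable set $\mathcal C$, and let $V$ be a certificate of width $L$. In each case below there is an algorithm that outputs at most $L$ vertices and, for every $D$ of size $n$, dominates $V(D)$ with probability at least $1-\beta$.

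1. If $\mathcal C$ is finite and $n\ge\frac{CL}\varepsilon\log\frac{L|\mathcal C|}\beta$, the algorithm is $\varepsilon$-DP.
2. Let $J=\lceil\log_2(2L)\rceil$. If every ball of radius $2J+2$ in $G$ has at most $\Delta$ vertices and (1) holds, the algorithm is $(\varepsilon,\delta)$-DP.

The algorithm for the second case has three steps.

**Step I.** We colour $G$ with $\Delta$ colours so that nearby vertices have different colours. We privately choose at most $L$ colours whose vertices dominate $V(D)$. There may be infinitely many such vertices, but any small ball contains at most $L$ of them.

**Step II.** We group the vertices into separated clusters, each named after one vertex of a chosen colour. We privately release a short list of names that includes a cluster near every vertex of $V(D)$.

**Step III.** The vertices near these clusters form a finite set containing $V(D)$, and we apply the first case to it.

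Lemma 3.4 below carries out Steps I and III, and Lemma 3.5 carries out Step II.

### 3.1 The cost of certifying a set

Extend $V$ by setting $V(D')=\mathcal C$ whenever $|D'|>2n$. The extension is still monotone. For $|D|=n$ and a finite set $F\subseteq\mathcal C$, define
$$\mathrm{cost}_D(F)=\min\{|E|:F\subseteq V(D\uplus E)\}\in\{0,\dots,n+1\}.$$
This is an insertion-only form of the inverse sensitivity score (Asi and Duchi, 2020).

**Lemma 3.3.** The cost has the following properties.

- (a) $\mathrm{cost}_D(F)$ has sensitivity one, and $\mathrm{cost}_D(\emptyset)=0$.
- (b) If $c\in V(D)$, then $\mathrm{cost}_D(F\cup\{c\})=\mathrm{cost}_D(F)$.
- (c) If $\mathrm{cost}_D(F)\le n$, then $F\subseteq V(D')$ for some $D'$ of size at most $2n$.

*Proof.* If $D'$ is obtained from $D$ by replacing $x$, then $D\uplus E\subseteq D'\uplus E\uplus\{x\}$. Monotonicity gives (a). Part (b) holds because $V(D)\subseteq V(D\uplus E)$ for all $E$. Part (c) is immediate. ∎

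### 3.2 Choosing a whole list at once

**Lemma 3.4 (Choosing colours).** Let $V$ have width $L$, let $\chi:\mathcal C\to[M]$ be any colouring, and let $n\ge\frac{CL}\varepsilon\log\frac{LM}\beta$. There is an $\varepsilon$-DP algorithm that outputs a set $Z$ of at most $L$ colours such that $\chi^{-1}(Z)$ dominates $V(D)$ with probability at least $1-\beta$.

*Proof.* Say that an independent set $S$ *realizes* $Z\subseteq[M]$ if $\chi$ maps $S$ bijectively onto $Z$. For each realizable $Z$ with $|Z|\le L+1$, let
$$W(Z)=\lambda^{|Z|}\exp\Big(-\frac\varepsilon2\min_{S\text{ realizes }Z}\mathrm{cost}_D(S)\Big),\qquad\lambda=\frac{2(L+1)}\beta.$$
Sample $Z$ with probability proportional to $W(Z)$. Output $Z$ if $|Z|\le L$, and output $\emptyset$ otherwise. This is $\varepsilon$-DP by Lemmas 2.4 and 3.3(a).

The total weight is at least $W(\emptyset)=1$. By Lemma 3.3(c), every independent set of size $L+1$ has cost $n+1$. Hence
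$$\Pr[|Z|=L+1]\le(\lambda M)^{L+1}e^{-\varepsilon n/2}\le\beta/2.$$

Call $Z$ *bad* if $|Z|\le L$ and $\chi^{-1}(Z)$ fails to dominate some $v\in V(D)$. Fix such a $v$ for each bad $Z$, and put $Z^+=Z\cup\{\chi(v)\}$. If $S$ realizes $Z$, then $S\cup\{v\}$ is independent and realizes $Z^+$. It has the same cost as $S$ by Lemma 3.3(b). Thus $W(Z^+)\ge\lambda W(Z)$. Each set arises as $Z^+$ for at most $L+1$ choices of $Z$, so the bad sets have probability at most $(L+1)/\lambda=\beta/2$. ∎

### 3.3 Releasing names from an infinite universe

The next lemma has no dependence on the size of the universe. Theorem 3.2 uses it with $a=0$, and Section 5 uses it with $a>0$.

**Lemma 3.5 (Releasing names).** Let $V$ be a certificate over $\mathcal C$, and let $U$ be a countable set of *names*. Let $K\ge s\ge1$ be integers and $a\ge0$. Suppose each $c\in\mathcal C$ has a set $P(c)\subseteq U$ of at most $s$ names, and write $P(F)=\bigcup_{c\in F}P(c)$. Assume that
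$$|P(F)|\le K+a|F|\quad\text{for all finite }F\subseteq V(D')\text{ and all }|D'|\le2n.\tag{3}$$
If $n\ge\frac{CK}\varepsilon\log\frac K{\beta\delta}$, there is an $(\varepsilon,\delta)$-DP algorithm that outputs a set $O$ of at most $14K$ names such that, for each $c\in V(D)$,
$$\Pr\big[\,|P(c)\setminus O|\le6a\,\big]\ge1-\beta.$$

We first describe the algorithm. Set
$$Q=28K,\quad B=\lceil5sQ/\beta\rceil,\quad\eta=\varepsilon/2,\quad\tau=3+\tfrac2\eta\log\tfrac B\delta,\quad R=12\tau.$$
The hypothesis on $n$ ensures that $n\ge RQ$. Note that $e^{-\eta\tau}\le B^{-2}$.

A hash function $H:U\to[B]$ assigns each name to a *bucket*. A set $S\subseteq U$ is *admissible* if $H$ is injective on $S$ and $S\subseteq P(F)$ for some finite $F\subseteq\mathcal C$. Its value is
$$\mathrm{val}_D(S)=R|S|-\inf_{F:\,S\subseteq P(F)}\big(Ra|F|+\mathrm{cost}_D(F)\big),$$
where $F$ ranges over finite sets. The value has sensitivity one, and $\mathrm{val}_D(\emptyset)=0$. Deleting $j$ names keeps a set admissible and lowers its value by at most $Rj$.

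A *profile* is a vector $z\in\{0,1,2\}^B$ with $\|z\|_1\le Q$. Let $\Pi(z)$ be the set of finitely supported distributions $\pi$ on admissible sets such that
$$q_\pi(u):=\Pr_{S\sim\pi}[u\in S]\le z_{H(u)}/2\quad\text{for every }u\in U.$$
The set $\Pi(z)$ is convex and does not depend on $D$. Every set in the support of such a $\pi$ has at most $Q$ names. Define
$$\mathrm{val}_D(\pi)=\mathbb E_{S\sim\pi}\mathrm{val}_D(S),\qquad\Psi_D(z)=\sup_{\pi\in\Pi(z)}\mathrm{val}_D(\pi)\in[0,RQ].$$

**Algorithm 1 (Release names).**

1. Draw the values $H(u)$ independently and uniformly from $[B]$.
2. Sample a profile $z$ with probability proportional to $W(z)=\exp\big(\eta(\Psi_D(z)-\tau\|z\|_1)\big)$.
3. By a fixed rule, choose $\pi_{D,z}\in\Pi(z)$ with $\mathrm{val}_D(\pi_{D,z})>\Psi_D(z)-1$.
4. Output $O_D(z)=\{u:q_{\pi_{D,z}}(u)>1/2\}$.

Informally, a bucket at level one can already be filled by names that are interchangeable. Paying for level two is worthwhile only if one particular name is irreplaceable, and such a name is stable.

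**Proof of Lemma 3.5.** The marginals $q_\pi(u)$ within a bucket sum to at most one. So the output has at most one name in each bucket with $z_b=2$ and none elsewhere. Its size is at most $Q/2=14K$.

**Privacy analysis.** Fix $H$ and neighbours $D,D'$. Since $\Psi_D(z)$ has sensitivity one, the choice of $z$ is $\varepsilon$-DP.

Call $z$ *firm* if $\Psi_D(z)\ge\Psi_D(z-e_b)+3$ for every $b$ with $z_b=2$, where $e_b$ is the $b$-th unit vector. If this fails at $b$, then
$$W(z)\le e^{\eta(3-\tau)}W(z-e_b)\le(\delta/B)\,W(z-e_b).$$
Summing over $z$ and $b$ shows that, on input $D$, the profile is firm with probability at least $1-\delta$.

We claim that $O_D(z)=O_{D'}(z)$ whenever $z$ is firm. Let $\pi_t=(1-t)\pi_{D,z}+t\pi_{D',z}$ for $t\in[0,1]$. We have
$$\mathrm{val}_D(\pi_{D',z})>\Psi_{D'}(z)-2\ge\Psi_D(z)-3.$$
By linearity, $\mathrm{val}_D(\pi_t)>\Psi_D(z)-3$ for all $t$.

Fix $b$ with $z_b=2$. By firmness, $\pi_t$ lies in $\Pi(z)$ but not in $\Pi(z-e_b)$. Hence, for every $t$, exactly one name $u$ in bucket $b$ has $q_{\pi_t}(u)>1/2$. The sets $\{t:q_{\pi_t}(u)>1/2\}$, for $u$ in bucket $b$, are therefore disjoint and cover $[0,1]$. They are also relatively open. Since $[0,1]$ is connected, only one of them is nonempty. The two endpoints thus select the same name, which proves the claim.

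Writing $\Pr_D$ for the law of $z$ on input $D$, we conclude that for any event $E$,
$$\Pr_D[O_D(z)\in E]\le\Pr_D[O_{D'}(z)\in E]+\delta\le e^\varepsilon\Pr_{D'}[O_{D'}(z)\in E]+\delta.$$

**Utility analysis.** Fix $c\in V(D)$ and write $P=P(c)$. We compare the algorithm with one that may not use the names in $P$. Define $\Psi^-(z)$ like $\Psi_D(z)$, but using only sets disjoint from $P$. Let $W^-(z)$ be the corresponding weight, and put $N=\sum_zW(z)$ and $N^-=\sum_zW^-(z)$. Then $N^-\ge W^-(0)=1$. Moreover, $W^-$ does not depend on the hash values of the names in $P$.

*Most of the weight $W^-$ leaves room for $P$.* Let $S\subseteq P(F)$ with $|S|\le Q$. If $\mathrm{cost}_D(F)\le n$, then $|S|-a|F|\le K$ by (3) and Lemma 3.3(c). Otherwise $\mathrm{cost}_D(F)>RQ\ge R|S|$. It follows that $\Psi^-(z)\le RK=12\tau K$ for all $z$. Therefore
$$\sum_{\|z\|_1>26K}W^-(z)\le e^{12\eta\tau K-13\eta\tau K}\sum_ze^{-\eta\tau\|z\|_1/2}\le B^{-2}\big(1+B^{-1}+B^{-2}\big)^B\le\tfrac14.$$

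A fixed profile is nonzero somewhere on $H(P)$ with probability at most $sQ/B$ over the hash values of $P$. By Markov's inequality, such profiles carry more than a quarter of $N^-$ with probability at most $4sQ/B$. Also, $H$ fails to be injective on $P$ with probability at most $s^2/B$. Fix an $H$ for which neither event occurs. At least half of $N^-$ then comes from profiles that vanish on $H(P)$ and satisfy $\|z\|_1\le26K$.

*A lower bound on $N$.* For such a profile $z$, the vector $z^+=z+2\cdot\mathbf 1_{H(P)}$ is also a profile. Take any $\pi\in\Pi(z)$ that avoids $P$, and add $P$ to every set in its support. The new distribution lies in $\Pi(z^+)$. Replacing $F$ by $F\cup\{c\}$ and using Lemma 3.3(b), we see that its value is larger by at least $R|P|-Ra$. The map $z\mapsto z^+$ is injective, so
$$N\ge\tfrac12N^-\exp\big(\eta((R-2\tau)|P|-Ra)\big).\tag{4}$$

*An upper bound for profiles that miss names.* Fix $A\subseteq P$ with $|A|=j$, and let $z$ satisfy $P\setminus O_D(z)=A$. Then $z$ equals $2$ on $H(P\setminus A)$. Let $z'$ be $z$ with these coordinates set to zero.

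From each set in the support of $\pi_{D,z}$, delete all names in the buckets $H(P\setminus A)$, and also the names in $A$. The first operation removes at most $|P|-j$ names. The second removes at most $j/2$ names in expectation, since each name in $A$ has marginal at most $1/2$. The resulting distribution lies in $\Pi(z')$ and avoids $P$. Thus
$$\Psi_D(z)\le1+\Psi^-(z')+R(|P|-j)+Rj/2.$$
Since $\|z\|_1=\|z'\|_1+2(|P|-j)$ and $R/2-2\tau=4\tau$, this gives
$$W(z)\le W^-(z')\exp\big(\eta(1+(R-2\tau)|P|-4\tau j)\big).$$
For fixed $A$, the map $z\mapsto z'$ is injective. Summing over $z$ and dividing by (4), we get
$$\Pr[P\setminus O=A]\le2\exp\big(\eta(1+12\tau a-4\tau j)\big).$$

If $j>6a$, the right side is at most $2e^{-\eta\tau j}\le2B^{-2j}$. There are at most $s^j\le B^j$ sets $A$ of size $j$, so $\Pr[|P\setminus O|>6a]\le4/B$. Including the choice of $H$, the failure probability is at most $(4sQ+s^2+4)/B\le5sQ/B\le\beta$. ∎

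### 3.4 Completing the reduction

**Proof of Theorem 3.2.** The first case is Lemma 3.4 with a different colour for each vertex. For the second case, we run the three steps with privacy parameters $(\varepsilon/3,0)$, $(\varepsilon/3,\delta)$ and $(\varepsilon/3,0)$. Each step accesses $D$ only through Lemma 3.4 or Lemma 3.5, so the algorithm is $(\varepsilon,\delta)$-DP by composition.

**Step I.** Greedily colour $\mathcal C$ with $\Delta$ colours so that distinct vertices within distance $2J+2$ have different colours. Apply Lemma 3.4 with failure probability $\beta/4$ to obtain $Z$. Call the vertices with colours in $Z$ *centres*. The centres in a ball of radius $J+1$ have distinct colours, so there are at most $L$ of them. If the step succeeds, every vertex of $V(D)$ is within distance one of a centre.

**Step II.** We cluster the vertices by the random partition of Călinescu et al. (2005), analysed as in Mendel and Naor (2007). Draw a uniformly random ordering of $Z$ and a uniformly random $\ell\in\{1,\dots,J\}$. For a vertex $v$, consider the centre with the earliest colour among those within distance $\ell+1$ of $v$. If this centre exists and is within distance $\ell$ of $v$, it is the *name* of $v$. Otherwise $v$ has no name. The naming has two properties.

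*Adjacent named vertices have the same name.* The name of each is within distance $\ell+1$ of the other vertex. Hence neither name has a strictly earlier colour than the other. The two names share a colour and lie in a common ball of radius $J+1$, so they coincide.

*A vertex $v$ within distance one of a centre is named with probability at least $1/2$.* Let $y_\ell$ count the centres within distance $\ell$ of $v$. Then $y_1\ge1$ and $y_{J+1}\le L$. By the AM–GM inequality, the probability in question is
$$\frac1J\sum_{\ell=1}^J\frac{y_\ell}{y_{\ell+1}}\ge L^{-1/J}\ge\frac12.$$

Repeat the naming independently $s=\lceil\log_2(4L/\beta)\rceil$ times. Let $P(v)$ consist of the pairs $(i,y)$ such that $v$ has name $y$ in repetition $i$. By the first property, vertices with different names in one repetition are non-adjacent. Each $V(D')$ with $|D'|\le2n$ therefore has at most $L$ names per repetition. So (3) holds with $K=sL$ and $a=0$. Apply Lemma 3.5 with failure probability $\beta/(4L)$ to obtain $O$.

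For the analysis, fix a maximal independent subset $T$ of $V(D)$. It has at most $L$ vertices and dominates $V(D)$. Suppose Step I succeeded. Except with probability $\beta/2$, every $v\in T$ satisfies $\emptyset\ne P(v)\subseteq O$. In that case, every vertex of $V(D)$ is within distance $J+1$ of a centre that appears in $O$.

**Step III.** Let $\mathcal C'$ be the set of vertices within distance $J+1$ of a centre that appears in $O$. Then $|\mathcal C'|\le14sL\Delta$. Apply the first case, with failure probability $\beta/4$, to the graph induced on $\mathcal C'$ and the certificate $V(\cdot)\cap\mathcal C'$.

If all steps succeed, then $V(D)\subseteq\mathcal C'$ and the output dominates $V(D)$. Condition (1) implies the sample size requirement of each step. ∎

It remains to extract a certificate from an arbitrary decoder. We round its lists to a fixed cover, so that one and the same point near the truth appears with high probability. This rounding was used by Afzali et al. (2025) to obtain list global stability (Ghazi et al., 2021) for Gaussians. Requiring the point to appear for *every* completion of the data makes the condition monotone.

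**Proof of Theorem 1.2.** Let $\mathcal A$ be the given decoder. Put $c\in\mathcal C$ in $V(D)$ if
$$\Pr_{\mathcal A}[\mathrm{dist}(c,\mathcal A(D''))\le r+\gamma]\ge1-\beta\quad\text{for every }D''\supseteq D\text{ of size }2n.$$
A larger data set has fewer completions, so $V$ is a certificate. Join two points of $\mathcal C$ if their distance is at most $2(r+\gamma)$.

Suppose $V(D)$ contains an independent set of size $k$, and fix a completion $D''$ of $D$. Each entry of $\mathcal A(D'')$ is within $r+\gamma$ of at most one of the $k$ points. Taking expectations gives $k(1-\beta)\le L_0$. Thus $V$ has width $L$.

A graph ball of radius $2J+2$ lies in a metric ball of radius $(4J+4)(r+\gamma)\le12(r+\gamma)\log_2(2L)$. So Theorem 3.2 applies in both cases.

Let $c\in\mathcal C$ be within $\gamma$ of $\theta(f)$. With probability at least $1-\beta$ over the inliers $I$, we have $c\in V(I)$, and hence $c\in V(D)$ for every $D\supseteq I$ of size $n$. Any list that dominates $V(D)$ then has an entry within $2(r+\gamma)+\gamma$ of $\theta(f)$. ∎

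## 4 Private list decoding of means and Gaussians

For concrete problems it is simplest to build the certificate directly. We use the counting argument familiar from non-private list decoding (for example, Diakonikolas et al., 2018).

**Lemma 4.1 (Witnesses).** Suppose each vertex $c$ of a graph has a family of *witnesses*, which are multisets of size $m'\le n$. Let $k=\lceil4n/m'\rceil$, and assume that witnesses of distinct non-adjacent vertices share at most $m'/k$ points. Then
$$V(D)=\{c:D\text{ contains a witness for }c\}$$
is a certificate of width $k-1\le4n/m'$.

*Proof.* Monotonicity is clear. A data set that contains witnesses for $k$ independent vertices has at least $km'-\binom k2\frac{m'}k=\frac{(k+1)m'}2>2n$ points. ∎

### 4.1 Heavy-tailed means

**Theorem 4.2.** Consider mean estimation in Euclidean norm for distributions on $\mathbb R^d$ with covariance at most $I$. There is an $(m,n,8/w,31/\sqrt w,\beta)$-list decoder that is

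1. $(\varepsilon,\delta)$-DP, with $n=\tilde O\big(\frac{d+\log(1/\delta)}{w\varepsilon}\big)$;
2. $\varepsilon$-DP, with $n=O\big(\frac{d\log(d/\beta)}w+\frac{d\log(3\Lambda)+\log(1/(w\beta))}{w\varepsilon}\big)$, if the mean has norm at most a known $\Lambda\ge1$.

*Proof.* Let $\mathcal C$ be a $1$-net of $\mathbb R^d$ in the first case, and of the ball of radius $\Lambda$ in the second. Join points at distance at most $30/\sqrt w$. A witness for $c$ is a multiset $T$ of size $m'=\lceil m/2\rceil$ such that $\sum_{x\in T}\langle v,x-c\rangle^2\le6m$ for all unit vectors $v$.

Let $\theta$ be the true mean, and call an inlier $x$ *short* if $\|x-\theta\|^2\le4d$. Each inlier is short with probability at least $3/4$. So at least $m'$ inliers are short, except with probability $e^{-m/8}$.

The matrix Chernoff bound (Tropp, 2012) says that independent $d\times d$ matrices $0\preceq Y_i\preceq bI$ with $\sum_i\mathbb EY_i\preceq mI$ satisfy $\sum_iY_i\preceq2mI$, except with probability $d(e/4)^{m/b}$. Apply it to $Y_i=(x_i-\theta)(x_i-\theta)^\top\mathbf 1[x_i\text{ is short}]$, with $b=4d$. If $m\ge Cd\log(d/\beta)$, both events hold with probability at least $1-\beta$. Any $m'$ short inliers are then a witness for a net point within distance one of $\theta$, because $2\cdot2m+2m'\le6m$.

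Now let $u=\|c-c'\|>30/\sqrt w$ and $v=(c-c')/u$. Every point $x$ satisfies $|\langle v,x-c\rangle|\ge u/2$ or $|\langle v,x-c'\rangle|\ge u/2$. Witnesses for $c$ and $c'$ therefore share at most $48m/u^2$ points. This is at most $m'/k$, since $k\le9/w$. By Lemma 4.1, the width is at most $8/w$.

Volume comparison gives $\log\Delta=O(d\log(2/w))$ in the first case and $|\mathcal C|\le(3\Lambda)^d$ in the second. Theorem 3.2 completes the proof. ∎

### 4.2 Gaussians and linear regression

**Theorem 4.3.** Let $\gamma=w/60$, and let $\mathcal F$ be a class of densities on a Euclidean space whose Scheffé sets have VC dimension at most $h$. Suppose that, for each $f\in\mathcal F$, the set $\{g\in\mathcal F:\mathrm{ov}(f,g)\ge\gamma\}$ can be split into $\Gamma$ parts of total variation diameter at most $\gamma$. Then $\mathcal F$ has an $(\varepsilon,\delta)$-DP $(m,n,4/w,1-w/30,\beta)$-list decoder in total variation, with
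$$n=\tilde O\Big(\frac h{w^2}+\frac{\log\Gamma+\log(1/\delta)}{w\varepsilon}\Big).$$

*Proof.* Let $\mathcal C$ be a $\gamma$-net of $\mathcal F$. It is countable because $L_1$ is separable. Join $c$ and $c'$ if $\mathrm{ov}(c,c')>3\gamma$. Closed neighbourhoods have at most $\Gamma$ vertices, so we may take $\Delta=\Gamma^{2J+2}$.

A witness for $c$ is a multiset $T$ of size $m$ with $\hat T(A)\le2c(A)+3\gamma$ for all Scheffé sets $A$. By Theorem 2.2, $m=\tilde O(h/w)$ inliers from $f$ form, with probability at least $1-\beta$, a witness for a net point $c_f$ within $\gamma$ of $f$.

Let $T,T'$ be witnesses for distinct non-adjacent $c,c'$, and let $A=\{c\le c'\}$. The number of shared points is at most
$$m\hat T(A)+m\hat T'(A^c)\le m\big(2\,\mathrm{ov}(c,c')+6\gamma\big)\le12\gamma m\le m/\lceil4/w\rceil.$$
So Lemma 4.1 and Theorem 3.2 apply. An entry that dominates $c_f$ has overlap at least $3\gamma-\gamma=w/30$ with $f$. ∎

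**Corollary 4.4.** The following problems have $(\varepsilon,\delta)$-DP list decoders with lists of size at most $4/w$.

- (a) Arbitrary non-degenerate Gaussians on $\mathbb R^d$, with total variation error $1-w/30$ and $n=\tilde O\big(\frac{d^2}{w^2}+\frac{d^2+\log(1/\delta)}{w\varepsilon}\big)$.
- (b) The mean of $\mathcal N(\theta,I_d)$, with Euclidean error $\sqrt{8\log(30/w)}$ and $n=\tilde O\big(\frac d{w^2}+\frac{d+\log(1/\delta)}{w\varepsilon}\big)$.
- (c) The vector $\theta$ in the model $x\sim\mathcal N(0,I_d)$, $y\mid x\sim\mathcal N(\langle\theta,x\rangle,1)$, with Euclidean error $60/w$ and $n$ as in (b).

In (a), the same samples also give total variation error $\alpha$ with a list of size $(d/(\alpha w))^{O(d^2)}$.

*Proof.* In (a), the Scheffé sets are defined by quadratic inequalities, so $h=O(d^2)$. Claim A.1 gives $\log\Gamma=O(d^2\log(2d/w))$. For the final statement, apply Claim A.1 around each list entry with $\omega=w/30$, and output one Gaussian from every part.

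In (b) and (c), the Scheffé sets are Boolean combinations of at most four halfspaces, so $h=O(d)$. Consider two parameters at distance $u$. In both models their total variation distance is at most $u$. Their overlap is at most $e^{-u^2/8}$ in (b). In (c), conditioning on $x$ bounds the overlap by
$$\mathbb E_{\zeta\sim\mathcal N(0,1)}e^{-u^2\zeta^2/8}=(1+u^2/4)^{-1/2}\le2/u.$$
These bounds give the stated errors and, by volume comparison, $\Gamma\le(C/\gamma^2)^d$. ∎

## 5 Private list decoding without locally small covers

Let $\mathcal F$ be a class of densities with respect to a $\sigma$-finite measure $\mu$. The *subgraph* of $f$ is $\mathrm{sub}(f)=\{(x,y):0<y<f(x)\}$. Let $\nu$ be the product of $\mu$ and Lebesgue measure. Then $\nu(\mathrm{sub}(f))=1$ and $\nu(\mathrm{sub}(f)\setminus\mathrm{sub}(g))=d_{\rm TV}(f,g)$.

**Theorem 5.1.** Suppose the subgraphs and the Scheffé sets of $\mathcal F$ both have VC dimension at most $h$, where $h\ge1$. Then $\mathcal F$ has an $(\varepsilon,\delta)$-DP $(m,n,L,\alpha,\beta)$-list decoder in total variation, with
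$$n=\tilde O\Big(\frac{h\log(1/\delta)}{w^2\alpha^2\varepsilon}\Big),\qquad L=\Big(\frac{h\log(1/\beta)}{\alpha w}\Big)^{O(h)}.$$

We describe a density by the points of a public Poisson process that fall under its graph, as in correlated sampling (Angel and Spinka, 2019). A certified density can place a little of its mass anywhere, so it can bring in a few arbitrary names. The term $a|F|$ in (3) absorbs these.

*Proof.* Let $\xi=\alpha/700$ and $k=\lceil1/(\xi w)\rceil$. Let $\mathcal S$ consist of the intersections of at most $k$ Scheffé sets. Let $\mathcal T$ consist of the intersections of at most $k$ complements of subgraphs. Both families have VC dimension $O(kh\log k)$ (Blumer et al., 1989).

Choose an integer $\lambda=\tilde O(kh/\xi)$ so that each of the following holds with probability at least $1-\beta/4$:

- a sample of any given size at least $\lambda/2$ is a $\xi$-approximation on $\mathcal S$, and likewise on $\mathcal T$;
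- a Poisson variable with mean $\lambda$ lies in $[\lambda/2,2\lambda]$.

**The certificate.** Let $U$ be a Poisson process with intensity $\lambda\nu$, and put $P(f)=U\cap\mathrm{sub}(f)$. Call $f$ *regular* if $\lambda/2\le|P(f)|\le2\lambda$ and $P(f)$ is a $\xi$-approximation of $\nu|_{\mathrm{sub}(f)}$ on $\mathcal T$. Given its size, $P(f)$ is an i.i.d. sample from this distribution. So each fixed $f$ is regular with probability at least $1-\beta/2$.

Let $\mathcal C$ be the set of regular densities. Put $f\in\mathcal C$ in $V(D)$ if $D$ contains $m$ points that form a $\xi$-approximation of $f$ on $\mathcal S$.

**Verifying (3).** Let $|D'|\le2n$ and $f_1,\dots,f_j\in V(D')$ with $j\le k$. Let $A_i\in\mathcal S$ be the set on which $i$ is the smallest index maximizing $f_i$. These sets partition the domain, so
$$\int\max_if_i\,d\mu=\sum_if_i(A_i)\le\sum_i\Big(\frac{2|D'\cap A_i|}m+\xi\Big)\le\frac4w+\xi j.$$
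Let $E_i\in\mathcal T$ be the complement of $\bigcup_{l<i}\mathrm{sub}(f_l)$. The sets $\mathrm{sub}(f_i)\cap E_i$ partition the subgraph of $\max_if_i$. By regularity and the bound $\xi k\le2/w$,
$$\Big|\bigcup_iP(f_i)\Big|=\sum_i|P(f_i)\cap E_i|\le2\lambda\sum_i\big(2\nu(\mathrm{sub}(f_i)\cap E_i)+\xi\big)\le2\lambda\Big(\frac8w+3\xi j\Big)\le\frac{28\lambda}w.$$
An arbitrary finite $F\subseteq V(D')$ splits into at most $1+|F|/k$ groups of size at most $k$. Hence (3) holds with $s=2\lambda$, $K=\lceil28\lambda/w\rceil$ and $a=28\lambda\xi$.

**The decoder.** Apply Lemma 3.5 with failure probability $\beta/2$ to obtain $O$. Output one $g\in\mathcal F$ for each distinct set $O\cap\mathrm{sub}(g)$. This is $(\varepsilon,\delta)$-DP, because $U$ is independent of the data. By the Sauer–Shelah lemma, the list has at most $(14K+1)^h$ entries. The stated sample size meets the requirement of Lemma 3.5 and gives $m\ge\lambda$.

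With probability at least $1-\beta$, the inliers are a $\xi$-approximation of the true density $f$ on $\mathcal S$. Fix any completion $D$ of such inliers. With probability at least $1-\beta$ over the algorithm, $f$ is regular and $|P(f)\setminus O|\le6a=168\lambda\xi$.

Let $g$ be the entry with $O\cap\mathrm{sub}(g)=O\cap\mathrm{sub}(f)$. Then $P(f)\setminus\mathrm{sub}(g)\subseteq P(f)\setminus O$. Regularity of $f$ gives
$$d_{\rm TV}(f,g)=\nu(\mathrm{sub}(f)\setminus\mathrm{sub}(g))\le2\cdot\frac{168\lambda\xi}{\lambda/2}+\xi\le\alpha.\qquad∎$$

## 6 Lower bounds

We now bound the number of inliers from below. Since $n=m/w$, each bound on $m$ gives a bound on $n$ that is larger by the factor $1/w$. The first is a standard packing argument, and it also holds for $\delta=0$.

**Proposition 6.1.** Suppose $\mathcal F$ contains $M$ distributions whose parameters are at pairwise distance more than $2r$. Every $(\varepsilon,\delta)$-DP $(m,n,L,r,1/4)$-list decoder satisfies
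$$m\ge\frac1\varepsilon\log\frac1{2(L/M+\delta/\varepsilon)}.$$

*Proof.* Fix a data set $D_0$ of size $n$. Each list entry is within $r$ of at most one of the $M$ parameters. So, on input $D_0$, some parameter is within $r$ of the list with probability at most $L/M$. Replacing $m$ points of $D_0$ by suitable inliers raises this probability to at least $3/4$. Now apply (2). ∎

Letting $M\to\infty$ shows that every unbounded problem needs $n\ge\log(\varepsilon/(2\delta))/(w\varepsilon)$.

In the second case of Theorem 4.2, we may take $M\ge(\Lambda\sqrt w/62)^d$. For $\Lambda\ge10^6d/w^3$ and constant $\beta$, the sample complexity of that problem is therefore $\Theta(d\log\Lambda/(w\varepsilon))$.

The dependence on the dimension is also necessary under approximate privacy. To show this we adapt the fingerprinting method (Bun et al., 2014; Kamath et al., 2019) to lists.

**Proposition 6.2.** Let $\delta\le\varepsilon/\sqrt d$ and $d\ge C'\log(2L)$. Every $(\varepsilon,\delta)$-DP $(m,n,L,r,1/4)$-list decoder for the mean of $\mathcal N(\theta,I_d)$ satisfies
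$$m=\Omega\Big(\min\Big\{\frac d{r\varepsilon},\ \frac{d^2}{r^2\log(2L)}\Big\}\Big).$$

*Proof.* Draw $\theta\sim\mathcal N(0,\sigma^2I)$ and inliers $X_i=\theta+Z_i$, where the $Z_i$ are independent standard Gaussians. Place all outliers at the origin. Let $\mathcal E$ be the event that the entry $\hat\theta$ closest to $\theta$ is within distance $r$. Then $\Pr[\mathcal E]\ge1/2$. Put $e=(\hat\theta-\theta)\mathbf 1_{\mathcal E}$ and $\Phi=\sum_i\langle e,Z_i\rangle$.

*Upper bound.* Define $e^{(i)}$ like $e$, with $X_i$ replaced by a fresh sample. Privacy, applied to the positive and negative parts of $\langle e,Z_i\rangle$, gives
$$\mathbb E\langle e,Z_i\rangle\le\mathbb E\langle e^{(i)},Z_i\rangle+2\varepsilon\,\mathbb E|\langle e^{(i)},Z_i\rangle|+2\delta r\,\mathbb E\|Z_i\|.$$
The vector $e^{(i)}$ is independent of $Z_i$ and has norm at most $r$. So the right side is at most $4\varepsilon r$, and $\mathbb E\Phi\le4\varepsilon rm$.

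*Lower bound.* Let $t=m+\sigma^{-2}$, $\bar\theta=t^{-1}\sum_iX_i$ and $g=\bar\theta-\theta$. Then $g\sim\mathcal N(0,I/t)$ is independent of the data and the list, and $\sum_iZ_i=tg+\theta/\sigma^2$.

Let $\zeta$ be the maximum of $|\langle v,g\rangle|$ over the unit vectors $v$ that point from $\bar\theta$ to a list entry, or zero if there are none. Conditioned on the data and the list, this is a maximum of at most $L$ absolute values of Gaussians. Hence $\mathbb E\zeta^2\le C\log(2L)/t$.

On $\mathcal E$ we have $\|\hat\theta-\bar\theta\|\le r+\|g\|$, and so
$$\langle e,g\rangle=\|g\|^2+\langle\hat\theta-\bar\theta,g\rangle\ge\|g\|^2-(r+\|g\|)\zeta.$$
Since $t\|g\|^2$ has mean $d$ and variance $2d$, we also have $\mathbb E[t\|g\|^2\mathbf 1_{\mathcal E}]\ge d/2-\sqrt{2d}$. By Cauchy–Schwarz,
$$\mathbb E\Phi\ge\frac d2-\sqrt{2d}-\big(r\sqrt t+\sqrt d\big)\sqrt{C\log(2L)}-\frac{r\sqrt d}\sigma.$$
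Let $\sigma\to\infty$ and use $d\ge C'\log(2L)$. This yields $d/4\le4\varepsilon rm+r\sqrt{Cm\log(2L)}$, which implies the claim. ∎

In Corollary 4.4(b), $r$ and $\log L$ are logarithmic in $1/w$. The term $d/(w\varepsilon)$ is thus necessary up to a factor $O(\sqrt{\log(2/w)})$ whenever $d\ge C'r\log(2L)/\varepsilon$ and $\delta\le\varepsilon/\sqrt d$.

## 7 More on related work

Without privacy, list decoding has been studied for means (Charikar et al., 2017; Diakonikolas et al., 2018) and for regression (Diakonikolas et al., 2021), among other problems. Chen et al. (2025) show that a longer list can buy arbitrarily small error. Theorem 1.2 allows any trade-off between $L$ and $r$, provided the decoder tolerates outliers that depend on the inliers.

Locally small covers were introduced for private hypothesis selection by Bun et al. (2019), and were constructed for Gaussians by Aden-Ali, Ashtiani and Kamath (2021). Afzali et al. (2026) recently proved that every learnable class of distributions is privately learnable. Their theorem concerns data drawn from a member of the class,whereas here most of the data is arbitrary.

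The shifted inverse mechanism of Fang et al. (2022) exploits monotonicity for real-valued queries, whereas our certificates are set-valued. Releasing an answer that does not change between neighbours goes back to Dwork and Lei (2009) and Thakurta and Smith (2013). Algorithm 1 makes many answers stable simultaneously, using one draw from the exponential mechanism.

Composition can also be avoided by charging each data point only for the outputs it affects, as in private set cover (Gupta et al., 2010) and individual versions of the sparse vector technique (Kaplan et al., 2021). Those methods use scores that are sums over data points, which a black-box decoder does not provide.

Polynomial-time estimators with pure privacy for particular structured problems are the subject of recent work (arXiv:2612.34609). It remains open whether the sample bounds of Theorem 1.3 can be achieved in polynomial time.

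## A Additional facts

**Claim A.1.** Let $\alpha,\omega\in(0,1/2]$, and let $f$ be a non-degenerate Gaussian on $\mathbb R^d$. The Gaussians $g$ with $\mathrm{ov}(f,g)\ge\omega$ can be split into $(d/(\alpha\omega))^{O(d^2)}$ parts of total variation diameter at most $\alpha$.

*Proof.* By affine invariance, assume $f=\mathcal N(0,I)$. Let $g=\mathcal N(\mu,\Sigma)$. For a unit vector $v$, put $b=\langle v,\mu\rangle$ and $\sigma^2=v^\top\Sigma v$. Projecting onto $v$ cannot decrease the overlap, and $\min(x,y)\le\sqrt{xy}$. Hence
$$\omega\le\sqrt{\frac{2\sigma}{1+\sigma^2}}\exp\Big(-\frac{b^2}{4(1+\sigma^2)}\Big).$$
This forces $\omega^2/2\le\sigma\le2/\omega^2$ and $b^2\le4(1+\sigma^2)\log(1/\omega)$. So $\|\mu\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are all at most $\Lambda=5/\omega^4$.

Partition the entries of $(\mu,\Sigma)$ by a grid of side $\alpha/(\Lambda d)$. At most $(2+2\Lambda^2d/\alpha)^{d+d^2}$ cells are occupied. Two of these Gaussians in the same cell satisfy
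$$\|\Sigma^{-1/2}(\mu-\mu')\|\le\alpha,\qquad\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\le\alpha.$$
Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the formula for the Gaussian KL divergence gives $\mathrm{KL}(\mathcal N(\mu',\Sigma')\,\|\,\mathcal N(\mu,\Sigma))\le\alpha^2$. Pinsker's inequality completes the proof. ∎
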